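# First-choice product line optimization with few customer types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In first-choice product line design, a firm selects products to offer to $K$ customer types, each of which buys its highest-ranked available option. The mixed-integer model of Bertsimas and Mišić admits business rules of two basic kinds: precedence constraints, and bounds on the width of the line (the number of products offered). We ask what each rule costs when types are few and candidate products are many. For nonnegative profits, we determine the fraction of the optimal profit that can be guaranteed in time $f(K)$ times a fixed polynomial in the input length. With precedence constraints and a lower bound on the width, every fraction $1-\epsilon$ is attainable. With lower and upper bounds on the width, or with a matroid constraint, the fraction $1/2$ is attainable. The algorithm rests on majority voting among the customers who share a product. Under the exponential time hypothesis (ETH), no constant above $1/2$ is attainable with an upper bound on the width, and no positive constant is attainable once precedence constraints are added to that bound.

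*Key words:* product line design; first-choice models; mixed-integer optimization; parameterized approximation; majority tournaments.

## 1. Introduction

A firm that designs a product line can generate candidate products very cheaply, because every combination of attribute levels is a candidate. Its description of the market is often much smaller and consists of a list of segments or survey respondents. In the *first-choice product line design* (PLD) problem, each of these $K$ customer types ranks the $n$ candidates and buys its favorite among those offered. The firm chooses the offer that maximizes expected profit.

Bertsimas and Mišić (2019) gave a strong mixed-integer optimization (MIO) formulation of this problem. They used it to solve a conjoint instance with about ten times as many products as types. Their formulation accepts business rules through a system $\mathbf{Cx}\le\mathbf d$, which they illustrate with bounds on the width and with precedence constraints. The formulation treats the two rules alike, although their experiments suggest that width constraints make it harder to solve.

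In this paper, we ask which of these rules makes a large candidate set costly. Enumerating lines with up to $K$ products takes time of order $n^K$. We look instead for *fixed-parameter* algorithms, whose running time is a function of $K$ multiplied by a polynomial whose degree does not depend on $K$. Assuming nonnegative profits, we find the best constant guarantee that such algorithms can give for each rule and for their combination. We make the following contributions.

1. **Precedence constraints cost almost nothing.** Under precedence constraints and a lower bound on the width, the product variables of the formulation need not be binary. It suffices to fix the profit level at which each type buys. This yields a $(1-\epsilon)$-approximation in time $(9/\epsilon)^K$ times a polynomial. In contrast, branching on the product variables can require $(2n/K-1)^{K/4}$ leaves to reach a gap of 20%.

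2. **Width constraints allow one half.** Under lower and upper bounds on the width, we give a fixed-parameter $1/2$-approximation. It extends to any matroid constraint. Customers who buy the same product can be served by a substitute that at least half of them, by weight, like as much or more. Such a substitute can always be found on a very short list.

3. **One half is optimal.** Under ETH, no fixed-parameter algorithm guarantees $1/2+\epsilon$ when the width is at most $U$. Under the stronger hypothesis Gap-ETH, this guarantee requires an exponent linear in $U$, as in complete enumeration.

4. **The two rules together allow no constant.** Under ETH, no fixed-parameter algorithm has a positive constant guarantee when precedence constraints are combined with an upper bound on the width.

**Table 1.** Guarantees of fixed-parameter algorithms, for nonnegative profits and every constant $\epsilon>0$.

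| Business rules | Attainable | Not attainable under ETH |
|---|---|---|
| None, or precedence and a lower bound on width | $1-\epsilon$ | $1$ |
| Lower and upper bounds on width, or a matroid | $1/2$ | $1/2+\epsilon$ |
| Precedence and an upper bound on width | – | $\epsilon$ |

Section 2 discusses related work. Section 3 presents the model and treats precedence constraints. Section 4 develops the algorithm for width constraints, Section 5 gives the hardness results, and Section 6 concludes. The proofs are in the electronic companion.

## 2. Literature review

Integer formulations of the first-choice PLD problem were proposed by McBride and Zufryden (1988), Belloni et al. (2008) and Bertsimas and Mišić (2019). Ma (2023) tightened the last of these with inequalities that link different types. Khalid and Sturt (2025) gave a smaller and stronger formulation, together with faster Benders cuts. These papers aim at exact solution and do not give fixed-parameter guarantees.

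Closest to our paper is that of Aouad et al. (2018), who showed that the problem is NP-hard to approximate within a factor $n^{1-\epsilon}$. We borrow their device of pairing geometrically increasing profits with geometrically decreasing segment sizes. Better algorithms are known for structured rankings (Honhon et al. 2012, Aouad et al. 2021) and for short preference lists (Feldman et al. 2019). For mixtures of $K$ logit models, Désir et al. (2022) gave an approximation scheme that allows a capacity constraint, with an exponent that grows with $K$. Our results differ in two regards: the rankings are arbitrary, and the exponent is independent of $K$. We are not aware of earlier fixed-parameter approximation thresholds for this problem.

Outside of PLD, we draw on several established ideas. The closure property behind Section 3.3 is an instance of the max-closed constraints of Jeavons and Cooper (1995). The fact that tournaments have dominating sets of logarithmic size is classical (see Megiddo and Vishkin 1988). Dominating sets in elections were studied by Alon et al. (2006), Bourneuf et al. (2025) and Charikar et al. (2025). Our matroid extension follows the idea of representative families (Marx 2009).

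Reductions from label cover were used to obtain tight parameterized approximation thresholds by Cohen-Addad et al. (2019) and Manurangsi (2020). We rely on the latter paper and on Guruswami et al. (2024) for the hardness of label cover. Order constraints also replace equality constraints in the grid tiling reductions of Marx and Sidiropoulos (2014).

## 3. Method

We describe the problem in Section 3.1 and its formulation in Section 3.2. In Section 3.3, we treat precedence constraints.

### 3.1. Background

The products are $1,\dots,n$, and option $0$ is the no-purchase option. Type $k\in\{1,\dots,K\}$ has probability $\lambda^k>0$ and a strict ranking $\sigma^k$ of the options, where a lower rank is better. For a set $N$ of types, we write $\lambda(N)=\sum_{k\in N}\lambda^k$. A type *considers* the products that it ranks above $0$.

When offered $S$, type $k$ chooses
$$c^k(S)=\arg\min_{i\in S\cup\{0\}}\sigma^k(i).$$
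Option $i$ has profit $\pi_i$. Given a nonempty family $\mathcal S$ of permissible lines, the problem is to compute
$$Z^*=\max_{S\in\mathcal S}\Pi(S),\qquad \Pi(S)=\sum_{k=1}^K\lambda^k\pi_{c^k(S)}.$$

**Assumption 1.** *All data are rational, $\pi_0=0$, and $\pi_i\ge0$ for every product $i$.*

This assumption holds throughout. A *$\rho$-approximation* returns a line $S\in\mathcal S$ with $\Pi(S)\ge\rho Z^*$. We write $I$ for the input length. A *fixed-parameter* algorithm runs in time $f(K)I^{O(1)}$ for a computable function $f$.

### 3.2. Mixed-integer optimization model

In the formulation of Bertsimas and Mišić (2019), $x_i$ indicates that product $i$ is offered and $y_i^k$ indicates that type $k$ chooses option $i$. With the convention $x_0=1$, it reads
$$
\begin{aligned}
\text{maximize}\quad&\sum_{k=1}^K\sum_{i=1}^n\lambda^k\pi_iy_i^k&&\text{(1a)}\\
\text{subject to}\quad&\sum_{i=0}^ny_i^k=1\quad\forall k,&&\text{(1b)}\\
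&0\le y_i^k\le x_i\quad\forall k,i,&&\text{(1c)}\\
&\sum_{j:\sigma^k(j)>\sigma^k(i)}y_j^k\le1-x_i\quad\forall k,i,&&\text{(1d)}\\
&\mathbf{Cx}\le\mathbf d,&&\text{(1e)}\\
&\mathbf x\in\{0,1\}^n.&&\text{(1f)}
\end{aligned}
$$
Its linear optimization (LO) relaxation replaces (1f) with $\mathbf x\in[0,1]^n$. We study two kinds of rows in (1e).

1. **Precedence constraints.** The row $x_i\le x_j$ says that product $i$ requires product $j$.
2. **Width constraints.** The rows $L\le\sum_{i=1}^n x_i\le U$ bound the number of products offered, for integers $L$ and $U$.

### 3.3. Precedence constraints

When $\mathbf x$ is binary, problem (1) forces $\mathbf y$ to be binary. Our first result allows us to argue in the opposite direction.

**Proposition 1.** *Suppose that (1e) consists of precedence constraints and a lower bound on the width. Let $(\mathbf x,\mathbf y)$ be feasible for the LO relaxation, and let $S=\{i\ge1:x_i>0\}$. Then $S\in\mathcal S$, and $y^k_{c^k(S)}>0$ for every $k$.*

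In words, rounding $\mathbf x$ up never sends a customer to an option outside the support of her fractional choice.

**Corollary 1.** *In the setting of Proposition 1, the optimal value of problem (1) is unchanged if (1f) is replaced by $\mathbf x\in[0,1]^n$ and*
$$\sum_{i:\pi_i\ge\theta}y_i^k\in\{0,1\}\quad\text{for every type $k$ and every positive profit value $\theta$.}$$

Both statements are proved in Section EC.1.1.

Proposition 1 also provides a *target test*. Given targets $\theta_1,\dots,\theta_K$, we wish to find $S\in\mathcal S$ with $\pi_{c^k(S)}\ge\theta_k$ for all $k$. We fix $y_i^k=0$ whenever $\pi_i<\theta_k$ and solve the relaxation. If it is infeasible, no such line exists. Otherwise, rounding up produces one. Searching over a grid of targets gives the following theorem (see Section EC.1.2).

**Theorem 1.** *Suppose that (1e) consists of precedence constraints and a lower bound on the width. For every $\epsilon\in(0,1)$, there is a $(1-\epsilon)$-approximation that runs in time $(9/\epsilon)^KI^{O(1)}$.*

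This algorithm branches on the profit levels of customers. The usual practice of branching on products has no comparable guarantee.

**Proposition 2.** *For all integers $h\ge1$ and $m\ge2$, there is an unconstrained instance with $K=2h$ and $n=h(m+1)$ that has the following property. Consider a branch-and-bound tree that branches on the $x_i$, such that the LO relaxation of (1) has value at most $1.2Z^*$ at every leaf. Then the tree has at least $m^{h/2}=(2n/K-1)^{K/4}$ leaves.*

The proof is in Section EC.1.3. The bound also applies to a Benders reformulation of (1), since Benders cuts cannot improve on the relaxation.

## 4. Width constraints via majority domination

Rounding up is no longer possible when the width has an upper bound, and customers may have to share products. In Section 4.1, we show how to shortlist the candidates for one shared product. In Section 4.2, we assemble the full algorithm.

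We also allow a more general constraint, under which $\mathcal S$ consists of the independent sets of size at least $L$ in a matroid. The matroid is given by an independence oracle. This covers rules such as offering each design at no more than one price. Width constraints are the case of the uniform matroid of rank $U$.

### 4.1. Shortlists

Let $N$ be a nonempty set of types. We say that product $q$ *$N$-dominates* product $p$ if
$$\lambda\big(\{k\in N:\sigma^k(q)\le\sigma^k(p)\}\big)\ge\lambda(N)/2 .$$
Every product dominates itself, and of any two products at least one dominates the other. Let $\ell=\lfloor\log_2(n+1)\rfloor$.

**Lemma 1.** *For any set $C$ of products, one can compute in polynomial time a set $D\subseteq C$ with $|D|\le\ell$ such that every $p\in C$ is $N$-dominated by some $q\in D$.*

For a matroid, the substitute must also be compatible with the rest of the line. We write $\operatorname{cl}$ for the closure operator of the matroid.

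**Lemma 2.** *For any set $C$ of products, one can compute in time $(\ell+1)^KI^{O(1)}$ a set $D\subseteq C$ with $|D|\le(\ell+1)^K$ and the following property. If $|J|<K$ and $p\in C\setminus\operatorname{cl}(J)$, then some $q\in D\setminus\operatorname{cl}(J)$ $N$-dominates $p$.*

The lemmas are proved in Section EC.1.4. The next example shows what is lost by substituting.

**Example 1.** Products 1, 2 and 3 have profit 10, and product 4 has profit 1. Let $U=2$ and $\boldsymbol\lambda=(1,1,10)/12$. The three types have the preferences
$$3\succ2\succ4\succ1\succ0,\qquad1\succ2\succ4\succ3\succ0,\qquad4\succ0 .$$
The optimal line is $\{2,4\}$, with profit $30/12$, and the types in $N=\{1,2\}$ share product 2. These types rank products 1, 2 and 3 in opposite orders, so $\{3\}$ is a valid shortlist for those three products. Substituting 3 for 2 keeps the first type at profit 10, but the second type moves to product 4. With a third slot, the firm could have offered both favorites and lost nothing.

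### 4.2. Overall algorithmic approach

Algorithm 1 guesses which types share a product in an optimal line, and roughly how profitable each shared product is. It then chooses substitutes in decreasing order of these profit estimates. After each choice, it *protects* some members of the group by discarding every product that one of them prefers to the substitute. The word "guess" means that all possibilities are enumerated.

> **Algorithm 1.** Majority substitution.
>
> 1. Guess disjoint nonempty sets of types $N_1,\dots,N_r$, an index $g^*\le r$ and a product $p^*$. Set $w=\lambda(N_{g^*})\pi_{p^*}$.
> 2. Guess $a_1,\dots,a_r\in\{0,\dots,K\}$. Set $\tau_g=a_gw/(K\lambda(N_g))$ for each $g$.
> 3. Set $W\leftarrow\{1,\dots,n\}$. For $g=1,\dots,r$:
>    - Set $C\leftarrow\{j\in W:\pi_j\ge\tau_g\}$.
>    - If $g=g^*$, set $D\leftarrow\{p^*\}$. Otherwise, compute $D$ from $N_g$ and $C$, using Lemma 1 for width constraints and Lemma 2 for a matroid.
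>    - Guess $q_g\in D$ and $H_g\subseteq N_g$.
>    - Set $W\leftarrow\{j\in W:\sigma^k(j)\ge\sigma^k(q_g)\text{ for all }k\in H_g\}$.
> 4. If $\{q_1,\dots,q_r\}$ is independent, extend it greedily with elements of $W$ to an independent set of size at least $L$. Record this line if the extension succeeds.
>
> Return the most profitable recorded line, or any permissible line if none was recorded.

Two observations explain why the algorithm works. First, a protected customer likes the substitute at least as much as every product in the optimal line. Protecting her therefore discards no optimal product, and the later groups lose none of the options they need. Second, a protected customer can be diverted only to an earlier substitute, which meets her profit threshold. Hence the loss of one half is incurred once per group and does not compound.

**Theorem 2.** *Algorithm 1 is a $1/2$-approximation. It runs in time $2^{O(K\log K)}I^{O(1)}$ under the constraints $L\le|S|\le U$. It runs in time $2^{O(K^2\log K)}I^{O(1)}$ under a matroid constraint with a lower bound on the width.*

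The proof is in Section EC.1.5. Guessing one product $p^*$ exactly pays for the rounding of the profits, which is why the guarantee is $1/2$ and not $1/2-\epsilon$.

## 5. Hardness results

We now show that the guarantees above cannot be improved. ETH asserts that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$. Gap-ETH asserts the same, even for randomized algorithms, for distinguishing satisfiable formulas from those in which some fixed fraction of the clauses must fail.

### 5.1. Label cover

A *label cover* instance has a simple bipartite graph with left vertices $1,\dots,m$, right vertices $V$ and edges $E$. We require all left vertices to have the same degree $\Delta\ge1$. Each left vertex $a$ has a nonempty label set $\Sigma_a$, and right vertices take labels in $\{1,\dots,R\}$.

Each edge $e=(a,v)$ carries a map $\phi_e:\Sigma_a\to\{1,\dots,R\}$. A labeling *satisfies* $e$ if $\phi_e$ sends the label of $a$ to the label of $v$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

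**Proposition 3.** *Fix $\delta>0$, and consider distinguishing instances of value $1$ from instances of value at most $\delta$. Let $I$ be the input length.*

*(a) Under ETH, this cannot be done in time $f(|E|)I^{O(1)}$.*

*(b) Under Gap-ETH, this cannot be done in time $f(|E|)I^{o(m)}$.*

This proposition is known. Section EC.1.6 states the results of Guruswami et al. (2024), Rao (2011) and Manurangsi (2020) from which it follows.

### 5.2. Width constraints

**Theorem 3.** *Fix $\epsilon>0$, and suppose that the only constraint is $|S|\le U$, or that it is $|S|=U$.*

*(a) Under ETH, there is no fixed-parameter $(1/2+\epsilon)$-approximation.*

*(b) Under Gap-ETH, there is no $(1/2+\epsilon)$-approximation that runs in time $f(K)I^{o(U)}$.*

The proof (see Section EC.1.7) builds on the opposed customers of Example 1. Each edge of a label cover instance becomes a pair of types with opposite tastes. One shared product retains both members of a pair only if it agrees with the cheaper products that they consider. Two products may retain both members, but they occupy two slots. In either case, an instance of small value yields about half of the ideal profit per slot.

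The threshold is caused by cannibalization. If all profits are equal, the problem is maximum coverage on $K$ elements, which dynamic programming solves exactly in time $2^KI^{O(1)}$.

### 5.3. Width and precedence constraints together

**Theorem 4.** *Fix $\epsilon>0$. Under ETH, there is no fixed-parameter $\epsilon$-approximation under precedence constraints together with $|S|\le U$. This holds even if all profits are $0$ or $1$, all types are equally likely, and no two types consider the same product.*

The proof is in Section EC.1.8.

### 5.4. Exact solution

Finally, the loss of $\epsilon$ in Theorem 1 is necessary, and the exponent of $1/\epsilon$ is optimal up to a logarithmic factor.

**Proposition 4.** *Consider the unconstrained problem with equally likely types. Solving it exactly is W[1]-hard with parameter $K$. Under ETH, no algorithm computes a $(1-\epsilon)$-approximation for every given $\epsilon$ in time $f(K)(I/\epsilon)^{o(K/\log K)}$.*

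The proof is in Section EC.1.9. Taking $\epsilon$ polynomially small there also rules out an exact fixed-parameter algorithm under ETH.

## 6. Conclusions

We studied how business rules affect first-choice product line design when the number of customer types is the parameter and profits are nonnegative. Precedence constraints permit an approximation scheme, because fractional solutions can be rounded up. Width constraints permit one half, because customers who share a product can be represented by a majority. Under ETH, one half cannot be improved, and the two rules together permit no constant guarantee.

These are worst-case results. The algorithms are exponential in $K$, and we do not propose them for studies with hundreds of respondents. It would be useful to learn whether branching on profit levels, as in Corollary 1, helps on such instances. It also remains open whether one half can be attained under width constraints in time $2^{O(K)}I^{O(1)}$.

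---

# Electronic companion

## EC.1. Proofs

In the constructions below, we specify only the products that a type considers. All other products are ranked below $0$ in any order. We also use unnormalized type weights, since normalizing them multiplies every profit by the same constant.

### EC.1.1. Proofs of Proposition 1 and Corollary 1

If $i\in S$ requires $j$, then $x_j\ge x_i>0$, so $j\in S$. Also, $|S|\ge\sum_{i=1}^nx_i\ge L$. Hence $S\in\mathcal S$.

Fix $k$ and let $i=c^k(S)$, so that $x_i>0$. Every option $j$ that type $k$ prefers to $i$ has $x_j=0$, and so $y_j^k=0$ by (1c). Constraints (1b) and (1d) now give
$$y_i^k=1-\sum_{j:\sigma^k(j)>\sigma^k(i)}y_j^k\ge x_i>0 .$$
This proves the proposition.

For the corollary, every solution of (1) satisfies the new conditions. Conversely, take a solution of the new problem. If the support of $\mathbf y^k$ contained options with profits $\pi_i<\pi_j$, the sum for $\theta=\pi_j$ would lie strictly between 0 and 1. Thus all options in that support have the same profit. By the proposition, rounding up gives a permissible line with the same objective value. $\square$

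### EC.1.2. Proof of Theorem 1

Let $w$ be the maximum of $\lambda^k\pi_{c^k(S)}$ over all $k$ and all $S\in\mathcal S$. It can be computed with $nK$ target tests, each having one target equal to some $\pi_i$ and all other targets zero. We have $w\le Z^*\le Kw$. If $w=0$, every permissible line is optimal, so assume $w>0$.

For each $\bar Z\in\{2^jw:0\le j\le\lceil\log_2K\rceil\}$, put $u=\epsilon\bar Z/(2K)$. For each $\mathbf a\in\mathbb Z_+^K$ with $\sum_ka_k\le2K/\epsilon$, run the target test with $\theta_k=a_ku/\lambda^k$. Return the best line found.

**Guarantee.** One of the values $\bar Z$ satisfies $Z^*\le\bar Z<2Z^*$. For this value and an optimal line $S^*$, let
$$a_k=\lfloor\lambda^k\pi_{c^k(S^*)}/u\rfloor.$$
Then $\sum_ka_k\le Z^*/u\le2K/\epsilon$, and $S^*$ meets the corresponding targets. The test therefore returns a line with profit at least
$$u\sum_ka_k\ge Z^*-Ku\ge(1-\epsilon)Z^*.$$

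**Running time.** For each $\bar Z$, the number of vectors $\mathbf a$ is
$$\binom{K+\lfloor2K/\epsilon\rfloor}{K}\le\big(e(1+2/\epsilon)\big)^K\le(9/\epsilon)^K.$$
Each test takes polynomial time. $\square$

### EC.1.3. Proof of Proposition 2

We create $h$ separate markets. Each has $m$ basic products of profit 1, one premium product of profit 10, and two types. The first type has weight 1 and considers only the basic products of its market. The second has weight $0.1$ and considers those basic products, followed by the premium product. A market yields $1.1$ if some basic product is offered, and at most $1$ otherwise. Thus $Z^*=1.1h$.

Let $\mathcal T$ be the set of the $m^h$ lines that contain all premium products and exactly one basic product per market. Each member of $\mathcal T$ is consistent with the fixings of some leaf. Consider a leaf that is consistent with a line $T\in\mathcal T$.

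Call a market *open* at this leaf if none of its basic products is fixed to 1 and at least two are unfixed. In any other market, only one choice of a single basic product is consistent with the leaf. So if $o$ markets are open, the leaf is consistent with at most $m^o$ members of $\mathcal T$.

We now construct a solution of the relaxation at the leaf. In markets that are not open, we follow $T$. In an open market, we set $x=1/2$ on two unfixed basic products, $x=0$ on the other basic products, and $x=1$ on the premium product. The first type puts weight $1/2$ on each of the two basic products. The second puts $1/2$ on the one it prefers and $1/2$ on the premium product.

This solution satisfies (1b)–(1d), and each open market yields $1+0.1(0.5+5)=1.55$. Therefore $1.1h+0.45o\le1.2Z^*=1.32h$, which gives $o<h/2$. At least $m^h/m^{h/2}$ leaves are thus needed. $\square$

### EC.1.4. Proofs of Lemmas 1 and 2

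**Lemma 1.** A set of $c\ge1$ products contains at least $\binom c2+c=c(c+1)/2$ ordered pairs $(q,p)$ in which $q$ dominates $p$. Hence some $q$ dominates at least $(c+1)/2$ of its members. Add $q$ to $D$, delete the products that it dominates, and repeat on the remaining set. Each step at least halves $c+1$, so there are at most $\log_2(n+1)$ steps.

**Lemma 2.** We build a tree whose nodes are independent sets $B$ with $|B|\le K-1$, starting from the root $\emptyset$. Let $D(B)$ be the set given by Lemma 1 for $C\setminus\operatorname{cl}(B)$. If $|B|\le K-2$, the children of $B$ are the sets $B\cup\{q\}$ for $q\in D(B)$. Let $D$ be the union of all the sets $D(B)$. Then $|D|\le\ell+\dots+\ell^K\le(\ell+1)^K$.

Given $J$ and $p$, we descend from the root while maintaining $B\subseteq\operatorname{cl}(J)$. Since $\operatorname{cl}(B)\subseteq\operatorname{cl}(J)$, we have $p\in C\setminus\operatorname{cl}(B)$. So some $q\in D(B)$ dominates $p$.

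If $q\notin\operatorname{cl}(J)$, we are done. Otherwise, $B\cup\{q\}$ is an independent subset of $\operatorname{cl}(J)$, and its size is at most $|J|\le K-1$. It is therefore a child of $B$, and we move to it. The descent cannot continue forever, so it ends with the required $q$. $\square$

### EC.1.5. Proof of Theorem 2

Every line that the algorithm returns is permissible, so we may assume $Z^*>0$. We exhibit one sequence of guesses that records a line with profit at least $Z^*/2$.

**The guesses in Steps 1 and 2.** Fix an optimal line $S^*$. Let $p_1,\dots,p_r$ be the distinct products that are bought from $S^*$, and let $N_g$ be the set of types that buy $p_g$. Then $r\le K$. Put $w_g=\lambda(N_g)\pi_{p_g}$, so that $\sum_gw_g=Z^*$.

Let $g^*$ maximize $w_g$, and take $p^*=p_{g^*}$, so that $w=w_{g^*}>0$. Take $a_g=\lfloor Kw_g/w\rfloor$. Then
$$\tau_g\le\pi_{p_g},\qquad\lambda(N_g)\tau_g\ge w_g-w/K,\qquad\lambda(N_{g^*})\tau_{g^*}=w.\tag{EC.1}$$
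These quantities do not depend on the order of the groups. We index the groups so that $\tau_1\ge\dots\ge\tau_r$.

**The guesses in Step 3.** We maintain two invariants at the start of iteration $g$.

- (i) $S^*\subseteq W$.
- (ii) In the matroid case, $q_1,\dots,q_{g-1},p_g,\dots,p_r$ are distinct and form an independent set.

Both hold for $g=1$. By (i) and (EC.1), we have $p_g\in C$. We choose $q_g$ according to three cases.

1. If $g=g^*$, take $q_g=p_g$.
2. If $g\ne g^*$ and we have width constraints, take a product $q_g\in D$ that $N_g$-dominates $p_g$, using Lemma 1.
3. If $g\ne g^*$ and we have a matroid, let $J=\{q_1,\dots,q_{g-1},p_{g+1},\dots,p_r\}$. By (ii), $p_g\notin\operatorname{cl}(J)$. Lemma 2 gives a product $q_g\in D\setminus\operatorname{cl}(J)$ that $N_g$-dominates $p_g$.

In each case $q_g\in C$, and (ii) is preserved. Now take
$$H_g=\{k\in N_g:\sigma^k(q_g)\le\sigma^k(p_g)\}.$$
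Then $\lambda(H_g)\ge\lambda(N_g)/2$, and $H_{g^*}=N_{g^*}$. Each $k\in H_g$ chooses $p_g$ from $S^*$, so
$$\sigma^k(q_g)\le\sigma^k(p_g)\le\sigma^k(j)\qquad\text{for all }j\in S^*\cup\{0\}.\tag{EC.2}$$
Hence the update of $W$ preserves (i).

**Feasibility.** The set $Q=\{q_1,\dots,q_r\}$ is independent. For a matroid this follows from (ii), and for width constraints from $|Q|\le r\le|S^*|\le U$. The final set $W$ contains the independent set $S^*$, and $|S^*|\ge L$. By the augmentation property, the greedy extension in Step 4 succeeds. Let $S$ be the resulting line.

**Profit.** Fix $k\in H_g$. Every product of $S\setminus\{q_1,\dots,q_g\}$ was taken from $W$ after the update in iteration $g$. Type $k$ therefore prefers $q_g$ to each such product. By (EC.2), she also prefers $q_g$ to option $0$. So she buys some $q_h$ with $h\le g$, and $\pi_{q_h}\ge\tau_h\ge\tau_g$.

All other types contribute nonnegative profit. Using (EC.1), we obtain
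$$
\begin{aligned}
\Pi(S)&\ge\sum_{g=1}^r\lambda(H_g)\tau_g\\
&\ge w+\frac12\sum_{g\ne g^*}\Big(w_g-\frac wK\Big)\\
&=\frac{Z^*}2+\frac w2\Big(1-\frac{r-1}K\Big)\ \ge\ \frac{Z^*}2 .
\end{aligned}
$$

**Running time.** Steps 1 and 2 have at most $K^2n(K+1)^{2K}$ outcomes. The sets $H_g$ are subsets of disjoint groups, so together they have at most $2^K$ outcomes.

The products $q_g$ together have at most $(\ell+1)^s$ outcomes, where $s=K$ for width constraints and $s=K^2$ for a matroid. Since $t^s\le s!\,e^t$ for all $t\ge0$, we have
$$(\ell+1)^s\le e\cdot s!\,(n+1)^2.$$
The same inequality bounds the time needed to compute each shortlist. Multiplying these bounds gives the stated running times. $\square$

### EC.1.6. Sources of Proposition 3

**Part (a).** We use two published results.

- Guruswami et al. (2024, Theorem 1.2) consider systems of constraints on $\kappa$ variables over an alphabet given in the input, with each constraint involving two distinct variables. Under ETH, there is a constant $\eta>0$ for which no algorithm running in time $f(\kappa)I^{O(1)}$ distinguishes satisfiable systems from those in which every assignment violates at least a fraction $\eta$ of the constraints.
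- Rao (2011) shows that if a label cover instance has value at most $1-\gamma$, then its $s$-fold parallel repetition has value at most $(1-\gamma/2)^{c\gamma s}$. Here $c>0$ is a universal constant that does not depend on the label sets.

We first bound the number of constraints. Let $M=\lceil\kappa^2/\eta\rceil$. If a pair of variables carries a fraction $\omega$ of the constraints, replace them by $\lfloor M\omega\rfloor$ copies of their conjunction. At most $M$ constraints remain, and satisfiability is preserved. In a negative instance, every assignment violates at least $\eta M-\kappa^2/2\ge\eta M/2$ of them.

Next, make each constraint a left vertex whose labels are its satisfying pairs of values. (If a constraint has none, the instance is negative.) Join it to its two variables by the two coordinate maps. This gives a label cover instance of value $1$ in the positive case, and at most $1-\eta/4$ in the negative case.

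A constant number $s$ of repetitions lowers the latter value to at most $\delta$. The resulting instance has polynomial size, left degree $2^s$, and at most $(2M)^s$ edges. Part (a) follows.

**Part (b).** Manurangsi (2020, Theorem 9 and Definition 2) considers instances whose right vertices are the $t$-element subsets of the left vertices, for any constant $t\ge2$. He shows that under Gap-ETH, for every $\delta'>0$, no algorithm running in time $f(m)I^{o(m)}$ distinguishes the following cases:

- The value is 1.
- Under every labeling of the left vertices, less than a fraction $\delta'$ of the right vertices receive the same projected label from two neighbors.

In the second case, the value is at most $\delta'+1/t$. These instances are left-regular and have $|E|=t\binom mt$. Taking $\delta'=\delta/2$ and $t\ge2/\delta$ gives part (b). $\square$

### EC.1.7. Proof of Theorem 3

We may assume $\epsilon\le1/2$. Take a label cover instance from Proposition 3 with $\delta=\epsilon$. Let $M=\lceil3/\epsilon\rceil$ and $U=m$.

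**Construction.** For each left vertex $a$ and each $\alpha\in\Sigma_a$, create a product $(a,\alpha)$ with profit $M^a$. We call $a$ the *tier* of this product. If $e=(a,v)$ is an edge, the *key* of $(a,\alpha)$ at $v$ is $\phi_e(\alpha)$.

For each edge $e=(a,v)$, create two types $(e,+)$ and $(e,-)$, each of weight $M^{-a}$. Both consider exactly the products whose tier $a'$ is adjacent to $v$ and satisfies $a'\le a$. Type $(e,+)$ ranks them by decreasing key at $v$, and type $(e,-)$ by increasing key at $v$. Both break ties in favor of tier $a$, and otherwise arbitrarily.

The instance has polynomial size and $K=2|E|$. Call a type *retained* if it buys a product from its own tier. A retained type contributes exactly 1, and any other type contributes at most $1/M$.

**Value 1.** Take a labeling that satisfies all edges, and offer the $m$ products given by its left labels. At each right vertex, all offered products from adjacent tiers have the same key. By the tie-breaking rule, every type is retained. Hence $Z^*\ge2|E|$.

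**Value at most $\delta$.** Let $S$ be any line with $|S|\le m$, and let $s_a$ be the number of its products in tier $a$. Call an edge $e=(a,v)$ *good* if $s_a=1$ and both of its types are retained.

Tier $a$ has $2\Delta$ types. We bound the number that are retained in three cases.

1. If $s_a=0$, none is retained.
2. If $s_a\ge2$, at most $2\Delta\le s_a\Delta$ are retained.
3. If $s_a=1$, the number retained is at most $\Delta$ plus the number of good edges at $a$.

Since $\sum_as_a\Delta\le m\Delta=|E|$, the total number of retained types is at most $|E|$ plus the number of good edges.

We now construct a labeling that satisfies every good edge. From each tier with $s_a\ge1$, select one offered product and give its label to $a$. For each right vertex $v$, take the lowest adjacent tier that has a selected product, and label $v$ with the key of that product at $v$. Label all remaining vertices arbitrarily.

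Let $e=(a,v)$ be good. The product that determined the label of $v$ is offered and lies in a tier $a'\le a$, so both types of $e$ consider it. Both types buy the unique offered product of tier $a$. The key of that product is at least the label of $v$, because $(e,+)$ buys it. It is at most the label of $v$, because $(e,-)$ buys it. Hence $e$ is satisfied.

There are therefore at most $\delta|E|$ good edges, and
$$\Pi(S)\le(1+\delta)|E|+\frac{2|E|}M<(1+2\epsilon)|E| .$$

**Conclusion.** A $(1/2+\epsilon)$-approximation returns profit at least $(1+2\epsilon)|E|$ in the first case, so it distinguishes the two cases. The line used in the first case has exactly $U$ products, so the argument applies to both $|S|\le U$ and $|S|=U$. Since $K=2|E|$ and $U=m$, parts (a) and (b) follow from the corresponding parts of Proposition 3. $\square$

### EC.1.8. Proof of Theorem 4

Take a label cover instance from Proposition 3(a) with $\delta<\epsilon^2$.

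**Construction.** For each left vertex $a$, create products $(a,\alpha)$ of profit 1 for all $\alpha\in\Sigma_a$. Create one type of probability $1/m$ that considers exactly these products.

For each right vertex $v$ and each label $\beta$, create a block of $(m+1)\deg(v)$ products of profit 0 that no type considers. For each edge $e=(a,v)$, let product $(a,\alpha)$ require every product in the block of $(v,\phi_e(\alpha))$. Set $U=(m+1)|E|+m$. The instance has polynomial size and $K=m\le|E|$.

**Value 1.** A labeling that satisfies all edges selects $m$ products of profit 1 and one block for each right vertex. This line is permissible and has profit 1.

**Value at most $\delta$.** Let $S$ be a permissible line with profit $\rho$. Then a set $A$ of $\rho m$ types make a purchase. Label each $a\in A$ by the product that it buys.

Let $d_v$ be the number of neighbors of $v$ in $A$, and let $b_v$ be the number of distinct labels that they project to $v$. By left-regularity, $\sum_vd_v=\rho|E|$. The precedence constraints give $(m+1)\sum_v\deg(v)b_v\le U$. Since the sum is an integer,
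$$\sum_vd_vb_v\le\sum_v\deg(v)b_v\le|E| .$$

Give each $v$ with $d_v>0$ its most frequent projected label. This satisfies at least $\sum_{v:d_v>0}d_v/b_v$ edges. By the Cauchy–Schwarz inequality,
$$\rho^2|E|^2\le\Big(\sum_{v:d_v>0}\frac{d_v}{b_v}\Big)\Big(\sum_vd_vb_v\Big)\le\delta|E|^2 .$$
Hence $\rho\le\sqrt\delta<\epsilon$, and an $\epsilon$-approximation distinguishes the two cases. $\square$

### EC.1.9. Proof of Proposition 4

We reduce from partitioned subgraph isomorphism, in the following form. We are given a graph on $\{1,\dots,h\}$ with edge set $F$ and no isolated vertices, and a relation $R_{ab}\subseteq\{1,\dots,d\}^2$ for each edge $ab$. We must decide whether there are $z_1,\dots,z_h$ with $(z_a,z_b)\in R_{ab}$ for all edges.

This problem contains multicolored clique, so it is W[1]-hard with parameter $|F|$. Under ETH, it cannot be solved in time $f(|F|)I^{o(|F|/\log|F|)}$ (Marx 2010).

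**Construction.** Let $P=hd+1$, and give every type weight 1.

- For each edge $ab$, create a product of profit $P$ for each $(z,z')\in R_{ab}$. This product has key $z$ at $a$ and key $z'$ at $b$. Create one type that considers exactly these products, which we call its *own* products.
- For each vertex $a$, create types $(a,+)$ and $(a,-)$. For each $z\in\{1,\dots,d\}$, each of them has an own product with key $z$ at $a$. This product has profit $2P-z$ for $(a,+)$ and profit $2P+z$ for $(a,-)$.

Each vertex type considers its own products and the products of all edges incident to $a$. Type $(a,+)$ ranks them by decreasing key at $a$, and type $(a,-)$ by increasing key at $a$. Ties favor own products.

We have $K=|F|+2h\le5|F|$. Let $T=(|F|+4h)P$. We claim that the given instance has a solution if and only if $Z^*\ge T$.

**Only if.** Given a solution, offer for each type the own product whose keys agree with it. Every type buys its own product, and the total profit is $T$.

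**If.** Suppose that a line has profit at least $T$. Assign a baseline of $P$ to each edge type and $2P$ to each vertex type, so that the baselines sum to $T$. Only the types $(a,-)$ can exceed their baselines, and their total excess is at most $hd<P$. A type that does not buy an own product falls short of its baseline by at least $P$. Hence every type buys an own product.

Let $z_a^+$ and $z_a^-$ be the keys of the products bought by $(a,+)$ and $(a,-)$. By the rankings of these types, every offered product of an edge incident to $a$ has key at $a$ in $[z_a^-,z_a^+]$. At least one such product is offered, so $z_a^-\le z_a^+$.

The total profit equals $T-\sum_a(z_a^+-z_a^-)$, which forces $z_a^+=z_a^-$ for all $a$. These common values satisfy every relation. This proves the claim, and with it the W[1]-hardness.

Finally, all total profits are integers. For $\epsilon=1/(T+1)$, a $(1-\epsilon)$-approximation therefore returns profit at least $T$ exactly when $Z^*\ge T$. Since $T$ is polynomial in the input length and $K\le5|F|$, the running time bound follows. $\square$
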